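# NO GAP SECOND ORDER CONDITIONS FOR NONISOLATED MINIMA: GENERIC POINTS AND CONVEX CONE REDUCIBLE PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bonnans, Cominetti, and Shapiro characterized quadratic growth at an isolated solution of a problem with second order regular constraints. We extend their theorem to a closed set $S$ of stationary points that have a common objective value and satisfy Robinson's constraint qualification. Under their regularity hypotheses, and for geometrically derivable $S$, the second order condition in directions normal to $S$ is equivalent to quadratic growth at every point of a dense $G_\delta$ subset of $S$. For a finite dimensional $C^2$-cone reducible constraint set, derivability can be dropped: if the condition holds throughout $S$, then on a dense open subset $S$ is a $C^1$ manifold and growth holds. The exceptional set cannot be removed in general. It disappears if the problem is also convex and $S$ is its solution set; the pointwise condition is then necessary and sufficient for growth. For strictly feasible convex semidefinite programs with analytic data, one solution and one multiplier decide the question. We do not assume uniform approximation of critical cones, and we show that this property fails for a $3\times3$ linear semidefinite program.

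**Key words.** second order optimality conditions, quadratic growth, nonisolated minima, cone reducibility, semidefinite programming

**AMS subject classifications.** 49K27, 90C22, 90C25, 90C46

## 1. Introduction

We consider the problem

$$\operatorname*{Min}_{x\in X} f(x)\quad\text{subject to}\quad G(x)\in K. \tag{1.1}$$

Here $X$ is a Euclidean space, $K$ is a closed convex set in a Banach space $Y$, and $f$ and $G$ are of class $C^2$. Let $\Phi:=G^{-1}(K)$, and let $S\subset\Phi$ be a closed set on which $f$ has a constant value $f_0$. We say that *quadratic growth holds at* $x\in S$ if, for some $c>0$,

$$f(z)\ge f_0+c\operatorname{dist}(z,S)^2 \tag{1.2}$$

for all $z\in\Phi$ near $x$. In convex optimization this is equivalent to metric subregularity of the subdifferential [1], and it yields convergence rates for proximal and augmented Lagrangian methods [8].

With the notation recalled at the end of this section, define for a critical direction $h\in C(x)$

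$$Q(x,h):=\sup_{\lambda\in\Lambda(x)}\left\{D^2_{xx}L(x,\lambda)(h,h)-\sigma\big(\lambda,O^2_K(G(x),DG(x)h)\big)\right\}. \tag{1.3}$$

We study the condition

$$Q(x,h)>0\quad\text{for all nonzero } h\in C(x)\cap N_S(x). \tag{1.4}$$

The main theorem of Bonnans, Cominetti, and Shapiro [3, Theorem 4.1] says that (1.2) and (1.4) are equivalent when $S$ is a single stationary point. Its hypotheses are Robinson's constraint qualification, outer second order regularity of $K$, and convexity of the outer second order tangent sets. For isolated solutions these hypotheses have since been relaxed considerably; see [13, 2].

Much less is known for larger $S$. Sufficient conditions and characterizations for several classes of problems appear in [5, 18]. Bonnans and Ioffe [4] characterized growth for convex programs with finitely many smooth constraints. For general $K$, the no gap result [3, Theorem 6.1] (see also [6, Theorem 3.155]) requires a uniform version of (1.4), uniform second order regularity, and uniform approximation of critical cones. The last property holds in the setting of [4], and its validity in more general settings was left open in [3].

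Ma, Ouyang, Ye, and Zhang [12] avoid the two uniformity hypotheses and allow nonconvex $K$. They give necessary conditions on a neighborhood and a separate, point-based sufficient condition. For convex semidefinite programs with multiple solutions, growth has been derived from strict complementarity or bounded linear regularity [19, 8, 7]. Ding [9] characterizes growth of the factorized, Burer–Monteiro form of a linear semidefinite program.

Our purpose is to determine how far the pointwise condition (1.4) characterizes growth when no uniformity is assumed. Robinson's constraint qualification and stationarity are imposed at all points of $S$. We prove three results.

1. Under the regularity hypotheses of [3, Theorem 4.1], and for geometrically derivable $S$, conditions (1.2) and (1.4) are equivalent, with equal moduli, at every point of a dense $G_\delta$ subset of $S$ (Theorem 3.1). For a singleton this is the theorem of [3]. Genericity refers here to the point of $S$; in contrast with [10], the data are not perturbed.

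2. Let $Y$ be finite dimensional and $K$ be $C^2$-cone reducible, as in nonlinear, second order cone, and semidefinite programming. If (1.4) holds throughout an arbitrary closed $S$, then on a dense open subset $S$ is a $C^1$ manifold and growth holds (Theorem 4.3). Every closed nowhere dense subset of a line can occur as the set where growth fails.

3. If $Y$ and $K$ are as in 2, the problem is convex, and $S$ is its solution set, then growth holds throughout $S$ if and only if (1.4) does (Theorem 5.1). It is enough to check (1.4) at one point, together with a dimension condition on the relative boundary of $S$. That condition is automatic for semidefinite programs with analytic data.

We also show that uniform approximation of critical cones fails in linear semidefinite programming (Example 5.4). For this class, therefore, the question in [3] has a negative answer, while the no gap theorem that motivated it is true.

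Section 2 collects the facts about $Q$ that we need. Section 3 treats generic points, section 4 cone reducible sets, and section 5 convex problems.

We use the following notation. The Lagrangian is $L(x,\lambda):=f(x)+\langle\lambda,G(x)\rangle$, and

$$\Lambda(x):=\{\lambda\in N_K(G(x)):D_xL(x,\lambda)=0\},$$
$$C(x):=\{h:DG(x)h\in T_K(G(x)),\ Df(x)h\le0\}.$$

The contingent cone to $S$ is $T_S(x)$, and $N_S(x):=T_S(x)^-$ is its polar. For convex sets these are the usual tangent and normal cones. The set $O_K^2(y,d)$ consists of those $r$ for which $\operatorname{dist}(y+t_kd+\frac12t_k^2r,K)=o(t_k^2)$ along some sequence $t_k\downarrow0$. The support function of a set $T$ is $\sigma(\cdot,T)$. We write aff, ri, and rbd for affine hull, relative interior, and relative boundary, and we set $\inf\emptyset=+\infty$ and $\sup\emptyset=-\infty$.

## 2. Second order variations

The following two assumptions are in force throughout the paper. They are the hypotheses of [3, Theorem 4.1], imposed separately at each point of $S$.

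**(A)** The set $S\subset\Phi$ is nonempty and closed, and $f=f_0$ on $S$. For every $x\in S$ we have $\Lambda(x)\neq\emptyset$ and $0\in\operatorname{int}\{G(x)+DG(x)X-K\}$.

**(R)** For every $x\in S$ and $h\in C(x)$, the set $O(x,h):=O_K^2(G(x),DG(x)h)$ is convex. Moreover, $\operatorname{dist}(r_k,O(x,h))\to0$ whenever

$$G(x)+t_kDG(x)h+\tfrac12t_k^2r_k\in K,\qquad r_k=DG(x)w_k+a_k,$$

with $t_k\downarrow0$, $t_kw_k\to0$, and $\{a_k\}$ convergent.

The next lemma restates arguments of [3]. Parts (a) and (b) identify $Q$ with a second subderivative; compare [13].

**LEMMA 2.1.** *Let $x\in S$, $h\in X$, and $b\in\mathbb R$.*

(a) *Suppose that there are $t_k\downarrow0$ and $h_k\to h$ with*

$$x+t_kh_k\in\Phi,\qquad \limsup_k\frac{f(x+t_kh_k)-f_0}{t_k^2/2}\le b. \tag{2.1}$$

*Then $h\in C(x)$ and $Q(x,h)\le b$.*

(b) *If $h\in C(x)$ and $Q(x,h)<b$, then such sequences exist.*

(c) *Suppose that a $C^2$ curve with $x(0)=x$ and $x'(0)=h$ satisfies $f(x(t))=f_0+o(t^2)$ and $\operatorname{dist}(G(x(t)),K)=o(t^2)$. Then $h\in C(x)$ and $Q(x,h)\le0$.*

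*Proof.* All derivatives of $f$ and $G$ are taken at $x$.

(a) First order expansions give $h\in C(x)$. Let $\lambda\in\Lambda(x)$. Then $Df\,h=-\langle\lambda,DG\,h\rangle\ge0$, so $Df\,h=0$. Put $w_k:=2(h_k-h)/t_k$. We have

$$G(x+t_kh_k)=G(x)+t_kDG\,h+\tfrac12t_k^2r_k,$$

where $r_k=DG\,w_k+a_k$ and $a_k\to D^2G(h,h)$. Also,

$$\frac{f(x+t_kh_k)-f_0}{t_k^2/2}=Df\,w_k+D^2f(h,h)+o(1)=D^2_{xx}L(x,\lambda)(h,h)-\langle\lambda,r_k\rangle+o(1).$$

By (R), $\limsup_k\langle\lambda,r_k\rangle\le\sigma(\lambda,O(x,h))$. Passing to the limit and taking the supremum over $\lambda$ proves (a).

(b) Since $Q(x,h)<+\infty$, the convex set $O(x,h)$ is nonempty. Under Robinson's constraint qualification, the duality established in the proof of [3, Theorem 3.1] states that

$$Q(x,h)=\inf_w\{Df\,w+D^2f(h,h):\ DG\,w+D^2G(h,h)\in O(x,h)\}.$$

Choose an admissible $w$ with value less than $b$. By the chain rule [3, Proposition 2.3], there are feasible points $x+t_kh+\frac12t_k^2w+o(t_k^2)$ with $t_k\downarrow0$. Expanding $f$ at these points gives (2.1).

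(c) Put $w:=x''(0)$. The hypotheses give $h\in C(x)$, $Df\,w+D^2f(h,h)=0$, and $r:=DG\,w+D^2G(h,h)\in O(x,h)$. For each $\lambda\in\Lambda(x)$, the expression in braces in (1.3) is at most

$$D^2_{xx}L(x,\lambda)(h,h)-\langle\lambda,r\rangle=D^2f(h,h)+Df\,w=0.\qquad\square$$

For $x\in S$ define the two moduli

$$\gamma(x):=\liminf_{z\to x,\ z\in\Phi\setminus S}\frac{2(f(z)-f_0)}{\operatorname{dist}(z,S)^2},$$
$$q(x):=\inf\{Q(x,h):h\in C(x)\cap N_S(x),\ \|h\|=1\}.$$

Quadratic growth at $x$ means $\gamma(x)>0$. Parts (a) and (b) of the lemma and a diagonal argument show that $Q(x,\cdot)$ is lower semicontinuous on the closed cone $C(x)$. Hence (1.4) means $q(x)>0$.

## 3. No gap conditions at generic points

The set $S$ is *geometrically derivable* at $x$ if $\operatorname{dist}(x+t\tau,S)=o(t)$ as $t\downarrow0$ for every $\tau\in T_S(x)$ [15]. Convex sets, $C^1$ submanifolds, and semialgebraic sets have this property at all their points.

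**THEOREM 3.1.** *Suppose that* (A) *and* (R) *hold. Then $\gamma\le q$ on $S$. Moreover, there is a dense $G_\delta$ subset $S_*$ of $S$ such that*

$$\gamma(x)=q(x)$$

*at every $x\in S_*$ where $S$ is geometrically derivable. At such a point, quadratic growth holds if and only if* (1.4) *holds.*

*Proof.* Let $h\in C(x)\cap N_S(x)$ be a unit vector with $Q(x,h)<b$. Take $z_k=x+t_kh_k$ from Lemma 2.1(b), and let $s_k$ be a point of $S$ nearest to $z_k$. The sequence $(s_k-x)/t_k$ is bounded. Each of its cluster points $\tau$ belongs to $T_S(x)$, and so satisfies $\|h-\tau\|\ge1$. Since also $\operatorname{dist}(z_k,S)\le t_k\|h_k\|$, we obtain $\operatorname{dist}(z_k,S)/t_k\to1$. Thus $\gamma(x)\le b$, which proves $\gamma\le q$.

For the converse we use a category argument. For $b\in\mathbb Q$ and an integer $n\ge1$, let $E_{b,n}$ be the set of $x\in S$ such that

$$f(z)-f_0\ge\tfrac b2\|z-x\|^2$$

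for all $z\in\Phi$ satisfying

$$\|z-x\|<1/n,\qquad \operatorname{dist}(z,S)>(1-1/n)\|z-x\|. \tag{3.1}$$

The inequalities (3.1) are strict, so $E_{b,n}$ is closed. Its boundary in the space $S$ is therefore closed and nowhere dense in $S$. Let $S_*$ be the complement in $S$ of the union of these countably many boundaries. By Baire's theorem, $S_*$ is a dense $G_\delta$.

Let $S$ be derivable at $x\in S_*$, and let $b<q(x)$ be rational. We claim that $x\in E_{b,n}$ for some $n$. Otherwise there are feasible points $z_n=x+t_nh_n$, with $\|h_n\|=1$, that satisfy (3.1) and $f(z_n)-f_0<\frac b2t_n^2$. Along a subsequence, $h_n\to h$. For $\tau\in T_S(x)$, derivability gives

$$(1-1/n)t_n<\operatorname{dist}(z_n,S)\le t_n\|h_n-\tau\|+o(t_n).$$

Hence $\|h-\tau\|\ge1$ on the cone $T_S(x)$, which implies $h\in N_S(x)$. By Lemma 2.1(a), $h\in C(x)$ and $Q(x,h)\le b$. This contradicts $b<q(x)$ and proves the claim.

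Since $x\in S_*$, the set $E_{b,n}$ contains a neighborhood of $x$ in $S$. Let $z\in\Phi\setminus S$ be close to $x$, and let $\hat z$ be a point of $S$ nearest to $z$. Then $\hat z\in E_{b,n}$, and (3.1) holds with $\hat z$ in place of $x$. Consequently $f(z)-f_0\ge\frac b2\operatorname{dist}(z,S)^2$. Thus $\gamma(x)\ge b$, and it remains to let $b\uparrow q(x)$. $\square$

If $S=\{x_0\}$, then $S_*=S$ and $N_S(x_0)=X$, and we recover [3, Theorem 4.1].

## 4. Cone reducible sets

From now on $Y$ is finite dimensional, and we identify it with its dual.

**DEFINITION 1** ([6, Definition 3.135]). *The set $K$ is $C^2$-cone reducible, or briefly reducible, if every $y\in K$ has an open neighborhood $U$, a pointed closed convex cone $\mathcal K\subset\mathbb R^m$ with $m\ge0$, and a $C^2$ mapping $\Xi:U\to\mathbb R^m$ such that $\Xi(y)=0$, $D\Xi(y)$ is onto, and $K\cap U=\Xi^{-1}(\mathcal K)$.*

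Polyhedra, second order cones, the cone $\mathcal S^n_+$ of positive semidefinite matrices, and finite products of these are reducible. For all of them $\Xi$ can be chosen real analytic; for $\mathcal S^n_+$ one takes a Schur complement. Reducible sets are second order regular [6, Proposition 3.136], so they satisfy (R).

We shrink $U$ so that $D\Xi$ is onto throughout $U$. Near each point of $K\cap U$ we then have

$$\operatorname{dist}(y',K)=O\big(\operatorname{dist}(\Xi(y'),\mathcal K)\big). \tag{4.1}$$

For $y'\in K\cap U$, the change of variables formula [15, Exercise 6.7] gives

$$N_K(y')=D\Xi(y')^*\big(\mathcal K^-\cap\Xi(y')^\perp\big). \tag{4.2}$$

Put $\nu(y):=\dim N_K(y)$. Since $\mathcal K$ is pointed, $\mathcal K^-$ has nonempty interior. Therefore, for $y'\in K\cap U$,

$$\nu(y')\le\nu(y)=m,\quad\text{with equality if and only if }\Xi(y')=0. \tag{4.3}$$

The first lemma says that normal cones of a reducible set cannot lose dimension in a limit. It will supply the uniformity needed in section 5.

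**LEMMA 4.1.** *Let $K$ be reducible, let $y_k\to y$ in $K$, and suppose that $\nu(y_k)\ge j$ for all $k$. Then, along a subsequence, there are $\xi_k^1,\dots,\xi_k^j\in N_K(y_k)$ converging to linearly independent vectors of $N_K(y)$.*

*Proof.* We use induction on $\nu(y)$. Take a reduction at $y$ and put $\zeta_k:=\Xi(y_k)$. By (4.2) and the injectivity of $D\Xi(y)^*$, it suffices to find, along a subsequence, vectors $\mu_k^1,\dots,\mu_k^j\in\mathcal K^-\cap\zeta_k^\perp$ with linearly independent limits.

If $\zeta_k=0$ infinitely often, take $j$ fixed independent vectors of $\mathcal K^-$. This is possible because $j\le m$, and it covers the case $\nu(y)=0$.

Otherwise we may assume that $\zeta_k\ne0$ and $\zeta_k/\|\zeta_k\|\to\zeta$. The submersion $\Xi$ has a continuous right inverse $\rho$, with values in $U$, on a closed ball of some radius $\varepsilon>0$ about the origin. The points

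$$y_k':=\rho(\varepsilon\zeta_k/\|\zeta_k\|),\qquad y':=\rho(\varepsilon\zeta)$$

belong to $K$, and $y_k'\to y'$. By (4.2), $\nu(y_k')=\nu(y_k)\ge j$. By (4.3), $\nu(y')<\nu(y)$.

The induction hypothesis at $y'$ now gives, along a subsequence, vectors $\mu^i_k\in\mathcal K^-\cap\zeta_k^\perp$ such that the $D\Xi(y_k')^*\mu_k^i$ have linearly independent limits. The operators $D\Xi(y_k')^*$ converge to an injective operator. Hence the $\mu_k^i$ also converge, and their limits are linearly independent. $\square$

The second lemma will replace the derivability assumption of Theorem 3.1.

**LEMMA 4.2.** *Let $W$ be an open set meeting $S$, and let $A:W\to\mathbb R^p$ be a $C^2$ mapping that vanishes on $S\cap W$. Then at least one of the following holds.*

(i) *$S$ is a $C^1$ submanifold near some point of $S\cap W$.*

(ii) *There is a $C^2$ curve with $x(0)\in S\cap W$, $0\ne x'(0)\in N_S(x(0))$, and $A(x(t))=o(t^2)$.*

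*Proof.* Let $x_1$ maximize the rank of $DA$ on $S\cap W$, and call this rank $r$. Choose $r$ components of $A$ with independent gradients at $x_1$. Near $x_1$, their common zero set is a $C^2$ submanifold containing $S$. Let $\psi$ be a $C^2$ parametrization of a small neighborhood of $x_1$ in this submanifold, and put $B:=A\circ\psi$ and $S':=\psi^{-1}(S)$. At points of $S$ near $x_1$, the chosen gradients span those of all components of $A$, by maximality of $r$. Hence

$$B=0\quad\text{and}\quad DB=0\quad\text{on }S'. \tag{4.4}$$

Repeat this construction with the $C^1$ mapping $u\mapsto DB(u)$, at a point $u_2$ where its derivative has maximal rank on $S'$. We obtain a $C^1$ submanifold $M'$ that contains $S'$ near $u_2$ and satisfies

$$T_{M'}(u)=\{\eta:D^2B(u)(\eta,\cdot)=0\}\quad\text{for }u\in S'\text{ near }u_2. \tag{4.5}$$

Put $M:=\psi(M')$ and $x_2:=\psi(u_2)$. If $S=M$ near $x_2$, then (i) holds.

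Otherwise there are $p_k\in M\setminus S$ converging to $x_2$. Let $s_k$ be a point of $S$ nearest to $p_k$. Then $s_k\to x_2$, $s_k\in M$ for large $k$, and $p_k-s_k\in N_S(s_k)$. Let $h_k$ be the orthogonal projection of $p_k-s_k$ onto $T_M(s_k)$. Since $M$ is $C^1$,

$$\|p_k-s_k-h_k\|=o(\|p_k-s_k\|),$$

so $h_k\ne0$ for large $k$. Since $T_S(s_k)\subset T_M(s_k)$, we also have $h_k\in N_S(s_k)$.

Fix a large $k$, and write $s_k=\psi(u)$ and $h_k=D\psi(u)\eta$ with $\eta\in T_{M'}(u)$. By (4.4) and (4.5), the curve $x(t):=\psi(u+t\eta)$ satisfies (ii). $\square$

**THEOREM 4.3.** *Suppose that $K$ is reducible, that* (A) *holds, and that* (1.4) *holds at every $x\in S$. Then there is a dense, relatively open subset $S_0$ of $S$ such that, for every $x\in S_0$, the set $S$ is a $C^1$ submanifold near $x$ and quadratic growth holds at $x$.*

*Proof.* Let $S_1$ be the set of points near which $S$ is a $C^1$ submanifold. It is open in $S$, and we show that it is dense.

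Let $W$ be an open set meeting $S$. Choose $x_1$ minimizing $\nu\circ G$ on $S\cap W$, take a reduction at $G(x_1)$, and shrink $W$ about $x_1$ so that $G(W)\subset U$. By (4.3), the mapping

$$A:=(f-f_0,\ \Xi\circ G) \tag{4.6}$$

vanishes on $S\cap W$. By (4.1), a curve as in Lemma 4.2(ii) would satisfy the hypotheses of Lemma 2.1(c), and so would contradict (1.4). Hence $W$ meets $S_1$.

Let $S_0$ consist of the points of $S_1$ at which growth holds. It is open in $S$. By Theorem 3.1 it contains the dense set $S_1\cap S_*$. $\square$

In particular, quadratic growth throughout $S$ forces $S$ to be a manifold on a dense open subset. For unconstrained $C^2$ problems, Rebjock and Boumal [14] proved the manifold property at every point. With constraints that is false, since $S$ may be a polytope.

The set $S_*$ is not given explicitly. The following proposition, whose argument is of a classical type (compare [16]), identifies points at which there is no gap.

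**PROPOSITION 4.4.** *Suppose that $K$ is reducible and that* (A) *holds. Suppose that, near $x_0\in S$, the set $S$ is a $C^1$ submanifold on which $\nu\circ G$ is constant. If the restriction of $\Lambda$ to $S$ is lower semicontinuous at $x_0$, then $\gamma(x_0)=q(x_0)$.*

*Proof.* Take a reduction at $y:=G(x_0)$ and put $\mathcal G:=\Xi\circ G$. By (4.3), $\mathcal G=0$ on $S$ near $x_0$.

Let $b>\gamma(x_0)$. There are points $z_k=x_k+t_kh_k\to x_0$ of $\Phi\setminus S$, with $x_k$ a nearest point of $S$ and $\|h_k\|=1$, such that $f(z_k)-f_0\le\frac b2t_k^2$. We may assume that $h_k\to h$, and then $h\in N_S(x_0)$ because $S$ is a $C^1$ manifold. Also $Df(x_0)h\le0$ and $D\mathcal G(x_0)h=\lim\mathcal G(z_k)/t_k\in\mathcal K$. Thus $h\in C(x_0)$. Put $d:=DG(x_0)h$.

Let $\lambda=D\Xi(y)^*\mu\in\Lambda(x_0)$. By lower semicontinuity and (4.2), there are $\mu_k\in\mathcal K^-$ tending to $\mu$ such that $f+\langle\mu_k,\mathcal G\rangle$ is stationary at $x_k$. This function equals $f_0$ at $x_k$ and is at most $f(z_k)$ at $z_k$. Its second order expansion at $x_k$ therefore gives

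$$D^2_{xx}L(x_0,\lambda)(h,h)+\langle\mu,D^2\Xi(y)(d,d)\rangle\le b.$$

Choose $r$ with $D\Xi(y)r=-D^2\Xi(y)(d,d)$. By (4.1), $r\in O(x_0,h)$. Hence

$$-\sigma(\lambda,O(x_0,h))\le-\langle\lambda,r\rangle=\langle\mu,D^2\Xi(y)(d,d)\rangle.$$

It follows that $q(x_0)\le Q(x_0,h)\le b$. So $q(x_0)\le\gamma(x_0)$, and Theorem 3.1 gives the reverse inequality. $\square$

The exceptional set in Theorem 4.3 cannot be reduced, even for two smooth inequalities.

**EXAMPLE 4.5.** Let $E\subset\mathbb R$ be closed and nowhere dense, and let $a\ge0$ be a $C^\infty$ function with zero set $E$. In the variables $(u,v,s)$ consider

$$\operatorname{Min}\ s\quad\text{subject to}\quad v^2+a(u)v\le s,\qquad -a(u)^2v\le s.$$

The solution set is the line $S=\{v=s=0\}$, and (A) holds.

For $u\notin E$, the critical cone equals the tangent space of $S$. Growth holds there, because nearby feasible points satisfy $s\ge c|v|$ for some $c>0$. For $u\in E$ we have $a(u)=a'(u)=0$, the critical cone is $\{h_s=0\}$, and $Q=2h_v^2$. Thus $q\ge2$ on all of $S$.

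However, for $u\notin E$ the feasible point $(u,-a(u),a(u)^3)$ has objective value $a(u)^3$ and distance at least $a(u)$ from $S$. Letting $u$ approach $E$ shows that growth fails exactly on $E\times\{(0,0)\}$.

## 5. Convex problems

We call (1.1) *convex* if $f$ is convex and $\langle\xi,G(\cdot)\rangle$ is convex for every $y\in K$ and $\xi\in N_K(y)$. The requirement on $G$ holds when $G$ is affine. For $K=\mathcal S^n_+$ it says that $G$ is concave in the semidefinite order. Since $K$ is the intersection of its supporting half-spaces, the feasible set of a convex problem is convex.

In this section $S$ is the set of all optimal solutions, and $V$ is the linear space parallel to $\operatorname{aff}S$. Assumption (A) then reduces to $S\ne\emptyset$ and Robinson's constraint qualification on $S$.

### 5.1. Characterization of quadratic growth

**THEOREM 5.1.** *Suppose that* (1.1) *is convex, that $K$ is reducible, that the solution set $S$ is nonempty, and that Robinson's constraint qualification holds on $S$. Fix any $\bar x\in\operatorname{ri}S$. The following are equivalent.*

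(i) *For every bounded set $B$ there is $c>0$ such that* (1.2) *holds for all $z\in\Phi\cap B$.*

(ii) *Quadratic growth holds at every point of $S$.*

(iii) *Condition* (1.4) *holds at every point of $S$.*

(iv) *Condition* (1.4) *holds at $\bar x$, and*

$$\nu(G(x))>\nu(G(\bar x))\quad\text{for all }x\in\operatorname{rbd}S. \tag{5.1}$$

*If $f$, $G$, and the reductions $\Xi$ are real analytic, then* (5.1) *always holds.*

*Proof.* Put $\bar N:=N_K(G(\bar x))$. We first show that, for every $x\in S$,

$$\bar N=\{\xi\in N_K(G(x)):\langle\xi,G(x)-G(\bar x)\rangle=0\}. \tag{5.2}$$

The inclusion $\supset$ follows from the definition of the normal cone. If $\xi\in\bar N$, the convex function $\langle\xi,G(\cdot)\rangle$ attains its maximum over $S$ at the relative interior point $\bar x$. It is therefore constant on $S$, which gives the inclusion $\subset$. In particular, $\bar x$ minimizes $\nu\circ G$ on $S$.

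Clearly (i) implies (ii), and (ii) implies (iii) by Theorem 3.1.

Suppose next that (5.1) fails at $x\in\operatorname{rbd}S$. Then $x$ also minimizes $\nu\circ G$ on $S$. Take a reduction at $G(x)$. By (4.3), the mapping $A$ in (4.6) vanishes on $S$ near $x$. Its first and second derivatives along $V$ therefore vanish on $\operatorname{ri}S$ near $x$, and by continuity at $x$.

Since $x\in\operatorname{rbd}S$, there is a nonzero $h\in V\cap N_S(x)$, and for it $A(x+th)=o(t^2)$. By (4.1) and Lemma 2.1(c), condition (1.4) fails at $x$. This proves that (iii) implies (iv).

In the analytic case, the same mapping $A$ would vanish on a whole neighborhood of $x$ in $\operatorname{aff}S$. That neighborhood would consist of optimal solutions, contrary to $x\in\operatorname{rbd}S$. This proves the last assertion.

It remains to show that (iv) implies (i). Let $B$ be the closed ball of radius $R$ about $\bar x$.

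*Step 1. There is $c_1>0$ such that*

$$f(z)-f_0\ge c_1\operatorname{dist}(z,\operatorname{aff}S)^2\quad\text{for all }z\in\Phi\cap B. \tag{5.3}$$

Otherwise there are $z_k=p_k+v_k\in\Phi\cap B$, with $p_k\in\operatorname{aff}S$ and $0\neq v_k\in V^\perp$, such that $f(z_k)-f_0<\|v_k\|^2/k$. Since $\bar x\in\operatorname{ri}S$ and $\|p_k-\bar x\|\le R$, we can fix $\theta\in(0,1)$ so small that

$$p_k':=\bar x-\frac{\theta}{1-\theta}(p_k-\bar x)\in S\quad\text{for all }k.$$

By convexity, the point $\bar x+\theta v_k=\theta z_k+(1-\theta)p_k'$ is feasible, and

$$f(\bar x+\theta v_k)-f_0\le\theta\|v_k\|^2/k.$$

Every cluster point $v$ of the bounded sequence $\{v_k\}$ satisfies $\bar x+\theta v\in S$ and $v\in V^\perp$. Hence $v_k\to0$.

Apply Lemma 2.1(a) along a subsequence, with $t_k:=\theta\|v_k\|$ and $h_k:=v_k/\|v_k\|$. We obtain a unit vector $h\in C(\bar x)\cap V^\perp$ with $Q(\bar x,h)\le0$. Since $N_S(\bar x)=V^\perp$, this contradicts (1.4) at $\bar x$.

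*Step 2. There is $\delta>0$ such that every $x\in B\cap\operatorname{rbd}S$ admits a unit vector $\xi\in N_K(G(x))$ with*

$$\langle\xi,G(x)-G(\bar x)\rangle\ge\delta. \tag{5.4}$$

Otherwise there are $x_k\in B\cap\operatorname{rbd}S$, converging to some $x\in S$, and numbers $\varepsilon_k\to0$ such that

$$0\le\langle\xi,G(x_k)-G(\bar x)\rangle\le\varepsilon_k\|\xi\|\quad\text{for all }\xi\in N_K(G(x_k)).$$

By (5.1), Lemma 4.1 applies to $y_k:=G(x_k)$ with $j:=\dim\bar N+1$. It gives $j$ linearly independent vectors of $N_K(G(x))$, each a limit of vectors of $N_K(G(x_k))$. By the last display they are orthogonal to $G(x)-G(\bar x)$. By (5.2) they all belong to $\bar N$, which is impossible.

*Step 3. There is $c_2>0$ such that*

$$\operatorname{dist}(z,S)\le c_2\operatorname{dist}(z,\operatorname{aff}S)\quad\text{for all }z\in\Phi\cap B. \tag{5.5}$$

Let $p\in B$ be the orthogonal projection of $z$ onto $\operatorname{aff}S$. If $p\in S$, the two distances are equal. Otherwise there is $\alpha\in(0,1)$ with

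$$x:=(1-\alpha)p+\alpha\bar x\in B\cap\operatorname{rbd}S.$$

Take $\xi$ from Step 2 and put $g:=\langle\xi,G(\cdot)\rangle$. Feasibility of $z$ gives $g(z)\le g(x)$, and (5.4) gives $g(\bar x)\le g(x)-\delta$. Let $\kappa$ be a Lipschitz constant of $G$ on $B$. Since $g$ is convex,

$$g(x)\le(1-\alpha)g(p)+\alpha g(\bar x)\le g(x)+\kappa\|z-p\|-\alpha\delta.$$

Hence $\alpha\le\kappa\|z-p\|/\delta$, and

$$\operatorname{dist}(z,S)\le\|z-p\|+\alpha R\le(1+\kappa R/\delta)\|z-p\|.$$

This proves (5.5). Together, (5.3) and (5.5) give (i) with $c=c_1/c_2^2$. $\square$

*Remarks.* (i) The set $S$ need not be bounded, and condition (iii) involves no constant common to the points of $S$.

(ii) Estimate (5.5) is an error bound of the kind used to define amenable cones in [11]. Here it is derived from reducibility and (5.1).

(iii) Condition (5.1) cannot be omitted from (iv) for $C^2$ data. The unconstrained problem with $f(x)=\max\{x,0\}^3$ shows this.

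The next example shows that reducibility cannot be weakened to second order regularity in Theorem 5.1.

**EXAMPLE 5.2.** For $r\in I:=\{\pm1/k:k\ge1\}$ put $\ell_r(u,v):=2ru-r^2-v$, and define the convex function

$$\varphi(u,v):=\max\Big\{0,\,-v,\ \sup_{r\in I}|r|^3\ell_r(u,v)\Big\}.$$

Minimize $s$ over $K:=\{(u,v,s):s\ge\varphi(u,v)\}$, with $G$ the identity.

Every zero of $\varphi$ other than the origin has $v>0$. Near a point where $v>0$ or $\varphi>0$, only finitely many terms affect the maximum. Thus $K$ is locally polyhedral away from the origin.

Put $\varrho:=\|(u,v)\|$. If $\ell_r(u,v)>0$, then $r^2\le3\varrho$ and $\ell_r(u,v)\le3\varrho$. Therefore

$$0\le\varphi(u,v)-\max\{0,-v\}\le(3\varrho)^{5/2}.$$

So $K$ lies in the polyhedral cone $\{s\ge\max\{0,-v\}\}$, and at the origin the two sets have the same first order and the same inner and outer second order tangent sets. It follows that $K$ is second order regular at every point.

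We have $C(x)=T_S(x)$ for all $x\in S$. Away from the origin this follows from local polyhedrality. At the origin both cones equal $\{h_s=0,\ h_v\ge0\}$, because $S$ contains $\{s=0,\ v\ge u^2\}$. Hence (1.4) holds vacuously throughout $S$.

For $r=1/k$, however, $\varphi(r,0)\le8r^5$. Since $\ell_r(r,0)=r^2$ and $\ell_r\le0$ on $S$, the point $(r,0,\varphi(r,0))$ has distance at least $r^2/\sqrt5$ from $S$. Growth therefore fails at the origin.

### 5.2. Semidefinite programming

Let $K=\mathcal S^n_+$, let the problem be convex with $S\ne\emptyset$, and assume the Slater condition that $G(x)$ is positive definite for some $x$. Robinson's constraint qualification then holds on $S$. Write multipliers as $\lambda=-Z$ with $Z\succeq0$. Fix $\bar x\in\operatorname{ri}S$ and $\bar Z\in\operatorname{ri}(-\Lambda(\bar x))$. Let $P$ be the orthogonal projector onto $\ker G(\bar x)$, and put

$$H_h:=DG(\bar x)h,\qquad M:=\nabla^2_{xx}L(\bar x,-\bar Z).$$

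Consider the homogeneous system

$$Mh=0,\qquad H_h\bar Z=0,\qquad PH_hP\succeq0. \tag{5.6}$$

**COROLLARY 5.3.** *Under these assumptions, quadratic growth holds throughout $S$ if and only if both of the following hold:*

(a) *system* (5.6) *has no nonzero solution in $V^\perp$;*

(b) *$\operatorname{rank}G(x)<\operatorname{rank}G(\bar x)$ for all $x\in\operatorname{rbd}S$.*

*Condition* (b) *is automatic if $f$ and $G$ are real analytic. If $f$ is linear or convex quadratic and $G$ is affine, growth holds throughout $S$ if and only if every solution of* (5.6) *satisfies $H_hP=0$.*

*Proof.* At a matrix of corank $k$ we have $\nu=k(k+1)/2$, so (b) is (5.1). We show that (a) is (1.4) at $\bar x$.

For $h\in C(\bar x)$, the formula for the sigma term in [17] gives

$$Q(\bar x,h)=\max_{Z\in-\Lambda(\bar x)}\left\{D^2_{xx}L(\bar x,-Z)(h,h)+2\langle Z,H_hG(\bar x)^\dagger H_h\rangle\right\},$$

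where $\dagger$ denotes the Moore–Penrose inverse. Both terms are nonnegative and affine in $Z$. The maximum is therefore zero if and only if both vanish at the relative interior point $\bar Z$. This means $Mh=0$ and $(I-P)H_h\bar Z=0$.

Next, $h\in C(\bar x)$ if and only if $PH_hP\succeq0$ and $\langle\bar Z,H_h\rangle=0$. Since $\bar Z=P\bar ZP\succeq0$, this is equivalent to $PH_hP\succeq0$ and $PH_h\bar Z=0$. Thus (5.6) describes exactly the critical directions with $Q(\bar x,h)=0$. The first two assertions now follow from Theorem 5.1.

Let $f$ be quadratic and $G$ affine. We claim that

$$V=\{h:Mh=0,\ H_hP=0\}.$$

If $h\in V$, then $\bar x\pm th\in S$ for small $t$. The inequalities $G(\bar x)\pm tH_h\succeq0$ give $H_hP=0$, and constancy of $f$ gives $Mh=0$. Conversely, $H_hP=0$ makes $\bar x\pm th$ feasible for small $t$ and gives $Df(\bar x)h=\langle\bar Z,H_h\rangle=0$. Together with $Mh=0$, this shows that those points are optimal, which proves the claim.

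The solution set of (5.6) is consequently invariant under translation by $V$. So (a) holds if and only if this set equals $V$, that is, if and only if all its elements satisfy $H_hP=0$. $\square$

In the last case of the corollary, strict complementarity means that the range of $\bar Z$ equals $\ker G(\bar x)$. The criterion then holds trivially, which recovers the known sufficiency of strict complementarity (see [19, 8]).

We finish with the question raised in [3]. *Uniform approximation of critical cones* [3, Definition 5] asks that to each $\varepsilon>0$ there correspond an $\alpha>0$ with the following property: for all $x\in S$ and all unit vectors $h$,

$$Df(x)h\le\alpha\ \text{ and }\ \operatorname{dist}\big(DG(x)h,T_K(G(x))\big)\le\alpha\quad\Longrightarrow\quad\operatorname{dist}(h,C(x))\le\varepsilon.$$

**EXAMPLE 5.4.** In the variables $(a,b,v,s)$ consider

$$\operatorname{Min}\ s\quad\text{subject to}\quad\begin{pmatrix}1+a&b&v\\ b&1-a&0\\ v&0&s\end{pmatrix}\succeq0.$$

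The Slater condition holds, and $S$ is the compact disc $\{a^2+b^2\le1,\ v=s=0\}$.

For $0<\theta<\pi/2$ let $x_\theta:=(\cos2\theta,-\sin2\theta,0,0)$. The kernel of $G(x_\theta)$ has the orthonormal basis $(\sin\theta,\cos\theta,0)$, $(0,0,1)$. In this basis, the compression of $DG(x_\theta)h$ to the kernel has off-diagonal entry $h_v\sin\theta$ and last diagonal entry $h_s$. Every critical direction therefore satisfies $h_s=h_v=0$.

The unit vector $h:=(0,0,1,0)$ is thus at distance $1$ from $C(x_\theta)$. On the other hand, $Df(x_\theta)h=0$ and, in the Frobenius norm,

$$\operatorname{dist}\big(DG(x_\theta)h,T_K(G(x_\theta))\big)\le\sqrt2\sin\theta.$$

Letting $\theta\downarrow0$ shows that uniform approximation fails, so [3, Theorem 6.1] does not apply. Corollary 5.3 does apply, with $\bar x=0$ and $\bar Z=\operatorname{diag}(0,0,1)$, and it shows that quadratic growth holds.
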